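# PCA with a Majority of Outliers: Short Lists of Subspaces and Recovery under a Uniform Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In PCA WITH OUTLIERS one discards $k$ of $n$ points and fits an $r$-dimensional subspace to the rest. We study what can be computed in time polynomial in $r$ when the data are noisy and most points are outliers. Our main theorem needs no assumption on the input. For constant $\varepsilon,\delta>0$, a randomized polynomial-time algorithm finds $\mathrm{poly}(r)$ subspaces of dimension $\lceil(1+\varepsilon)r\rceil$ that compete with every $r$-dimensional subspace $V$ at once: all but $\delta n$ points are as close to one of them as to $V$, up to a factor $1+\varepsilon$ and an additive numerical tolerance.

We apply this to a uniform version of the $\alpha$-gap assumption, in which no subspace of dimension $\lceil(1+\alpha)r\rceil$ passes near more than $n/\mathrm{poly}(r)$ outliers. For every constant $\alpha>0$, we obtain a polynomial-time $(1+\varepsilon)$-approximation of rank exactly $r$ that mislabels at most $\delta n$ points. If the ordinary $\alpha$-gap and an inverse-polynomial eigenvalue gap also hold, we find the exact optimum, with $\mathrm{poly}(r)$ replaced by $2^{O(\log^2 r)}$ in both the assumption and the running time.

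## 1. Introduction

**Problem statement.** Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ be the rows of a matrix $\mathbf A$, scaled by a common factor so that $\|\mathbf a_j\|\le1$. For a set $I$ of rows and a linear subspace $V$, put $\operatorname{cost}(I,V)=\sum_{j\in I}\operatorname{dist}^2(\mathbf a_j,V)$.

> PCA WITH OUTLIERS
>
> *Input:* $\mathbf A\in\mathbb R^{n\times d}$ and integers $1\le r<d$, $0\le k<n$.
>
> *Task:* minimize $\operatorname{cost}(I,V)$ subject to $|I|=n-k$ and $\dim V=r$.

The rows in $I$ are the inliers of the solution $(I,V)$, and the others are its outliers. Deciding whether the optimum is zero is ROBUST SUBSPACE RECOVERY.

Dahiya et al. (2021) gave a $(1+\varepsilon)$-approximation in time $n^{O(r\log r/\varepsilon^2)}d^{O(1)}$. They also introduced the *$\alpha$-gap assumption*: in an optimal solution, the squared distance of each outlier exceeds that of each inlier by a factor $1+\alpha$. Under it they solve the problem exactly, in time exponential in at least $r^2$. Their lower bound for ROBUST SUBSPACE RECOVERY shows that, unless the Exponential Time Hypothesis fails, this assumption alone cannot give a running time polynomial in $r$.

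For large $r$, the benchmark is the algorithm of Hardt & Moitra (2013). It recovers the subspace from points in general position when the fraction of inliers exceeds $r/d$. Bhaskara et al. (2019) go below this fraction when all points are randomly perturbed, provided the noise on the inliers is polynomially smaller than the perturbation. Neither result covers, say, rank $d/2$ with one percent inliers, where the outliers are only slightly farther from the subspace than the inliers are. This leads to our question: *what can be done in time polynomial in the rank when inliers are few and the gap is small?*

**Our results.** Throughout, $\zeta\in(0,1)$ is a numerical tolerance that enters running times only through $\log(1/\zeta)$. The first theorem holds for every input.

**Theorem 1.1.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and let $D\ge(1+\varepsilon)r$ be an integer. There is a bound*

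$$Q=Q(r,D,\varepsilon,\delta)=\delta^{-O(1/\varepsilon)}\Big(\frac D{\varepsilon\delta}\Big)^{O(\ell)},\qquad \ell=\Big\lceil\frac{\ln(1/\delta)}{\ln(1+\varepsilon^2D/r)}\Big\rceil,$$

*and a randomized algorithm that in time $Q\cdot\mathrm{poly}(n,d,\log(1/\zeta))$ outputs a list $\mathcal L$ of at most $Q$ subspaces of dimension at most $D$. With probability at least $0.9$, for every subspace $V$ of dimension at most $r$, all but $\delta n$ rows satisfy*

$$\min_{U\in\mathcal L}\operatorname{dist}^2(\mathbf a_j,U)\le(1+\varepsilon)\operatorname{dist}^2(\mathbf a_j,V)+\zeta.\tag{1}$$

For constant $\varepsilon,\delta$ and $D=\lceil(1+\varepsilon)r\rceil$, we have $Q=\mathrm{poly}(r)$, independently of $n$ and $d$. For constant $\varepsilon$ and $D\ge r^{1+\Omega(1)}$, the bound is $\mathrm{poly}(D)$ even for $\delta=1/\mathrm{poly}(D)$. By comparison, sampling $r$ rows until all of them are inliers takes $2^{\Omega(r)}$ trials when a constant fraction of the rows are outliers.

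Inequality (1) holds row by row, so it is not tied to the sum of squares. Applied with $\delta/p$, it also lets the list compete with any union of $p$ subspaces.

We give two conditions under which the list yields a single subspace. The first concerns the outliers.

**Definition 1.1 (uniform $\alpha$-gap).** *Let $\alpha,\sigma\in(0,1]$ and let $D\ge(1+\alpha)r$ be an integer. A feasible solution $(I,V)$ has a uniform $\alpha$-gap with parameters $(\sigma,D,t)$ if every inlier is within distance $\sigma$ of $V$, and no subspace of dimension at most $D$ has more than $t$ outliers within squared distance $(1+\alpha)\sigma^2$.*

The ordinary $\alpha$-gap concerns one subspace and allows no exceptions. The uniform version concerns all subspaces of dimension $D$ and allows $t$ exceptions for each. It places no condition on how the inliers are arranged around $V$.

**Theorem 1.2.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $Q=Q(r,D,\alpha/2,\delta/2)$. Suppose $(I,V)$ has a uniform $\alpha$-gap with parameters $(\sigma,D,t)$, where $t\le\varepsilon\delta n/(100rQ)$. Given these parameters, a randomized algorithm running in time $Q\cdot\mathrm{poly}(n,d,\log\frac1{\sigma\zeta})$ finds, with probability at least $0.9$, a set $I'$ and an $r$-dimensional subspace $V'$ such that*

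$$|I\,\triangle\,I'|\le\delta n,\qquad\operatorname{cost}(I',V')\le(1+\varepsilon)\operatorname{cost}(I,V)+\zeta.$$

**Theorem 1.3.** *Let $(I,V)$ be an optimal solution in which the $r$-th and $(r+1)$-st largest eigenvalues of $\sum_{j\in I}\mathbf a_j\mathbf a_j^T$ differ by at least $n/\kappa$. Suppose the hypothesis of Theorem 1.2 holds with $\varepsilon=\delta=\alpha^2/(800\kappa)$, and every outlier has squared distance more than $(1+\alpha)\sigma^2$ from $V$. Given the parameters, $(I,V)$ can be found with probability at least $0.9$ in time $Q\cdot\mathrm{poly}(n,d,\log(1/\sigma))$.*

For constant $\alpha$, $\kappa\le\mathrm{poly}(r)$ and $D=\lceil(1+\alpha)r\rceil$, Theorem 1.3 has $Q=2^{O(\log^2(2r))}$. Its assumptions are stronger than those of Dahiya et al. (2021), and its dependence on the rank is quasi-polynomial instead of exponential.

Randomly perturbed outliers have a uniform gap as soon as the perturbation exceeds the inlier noise by a constant factor.

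**Corollary 1.4.** *For all $\alpha,\gamma,\varepsilon,\delta\in(0,1/2]$ there is a constant $c$ such that the following holds for $d\ge c$, $n\ge d^c$ and $r\le(1-\gamma)d$. Let each outlier be an arbitrary fixed point plus independent $N(0,\rho^2\mathbf I)$ noise. Let the inliers be arbitrary points within distance $\sigma>0$ of $V$, where*

$$(1+\alpha)\sigma^2\le\rho^2(d-r).$$

*Then with probability at least $0.99$ the rescaled instance satisfies the hypothesis of Theorem 1.2, with gap $\alpha\gamma/8$ and $Q=\mathrm{poly}(d)$.*

The noise threshold $\rho^2(d-r)$ is sharp. Suppose instead that $\sigma^2\ge(1+\alpha)\rho^2(d-r)$ and $n\le\mathrm{poly}(d)$. With high probability, $n$ independent $N(0,\rho^2\mathbf I)$ points then form a legal input for every choice of $I$, so the inliers cannot be identified.

The second condition concerns only the inliers, and the outliers may be adversarial. Call $I$ *$(\varepsilon,s,t)$-spread* if, for every $S\subseteq I$ with $|S|\ge t$, the matrix

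$$\frac1{|S|}\sum_{j\in S}\mathbf a_j\mathbf a_j^T-\frac{1-\varepsilon}{|I|}\sum_{j\in I}\mathbf a_j\mathbf a_j^T\tag{2}$$

has at most $s$ negative eigenvalues.

**Theorem 1.5.** *For all $\varepsilon,\delta\in(0,1/2]$ there is a constant $c$ with the following property. Let $(I,V)$ be feasible, with $|I|\ge\delta n$ and $I$ being $(\varepsilon,s,n/(2r)^c)$-spread. Given $s$, a randomized polynomial-time algorithm finds, with probability at least $0.9$, a pair $(I',V')$ with*

$$|I'|\ge(1-\varepsilon)|I|,\quad\dim V'\le\lceil(1+\varepsilon)r\rceil+cs,\quad\operatorname{cost}(I',V')\le(1+12\varepsilon)\operatorname{cost}(I,V)+\zeta.$$

We show that polynomially many samples from any centered log-concave distribution are spread with $s=O(\log^2(2r))$.

Finally, the list in Theorem 1.1 is unlikely to have size independent of $r$.

**Theorem 1.6.** *Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm achieves the guarantee of Theorem 1.1 with a constant number of subspaces, even for $\varepsilon=1/2$, $\delta=1/4$ and $D=\lceil3r/2\rceil$.*

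Our results are meant for data sets with many more points than the rank. Theorem 1.1 is trivial when $n\le QD$, and a uniform gap forces $t\ge\min(D,k)$. We have not optimized the constants in the exponent of $Q$.

**Related work.** Simonov et al. (2019) solve PCA WITH OUTLIERS exactly in time $n^{O(rd)}$. Bhaskara & Kumar (2018) and Deshpande & Pratap (2020) give bicriteria algorithms whose polynomial-time guarantees use a rank that is a large multiple of $r$. Gao et al. (2025) obtain worst-case guarantees through confidence ellipsoids, and discard a multiple of the outlier fraction. The methods of Xu et al. (2010) and Maunu & Lerman (2019) handle a limited fraction of adversarial outliers under conditions on the inliers.

The closest result to Corollary 1.4 is that of Bhaskara et al. (2019). They find linear dependencies among tensor powers of the points, and handle inlier fraction about $(r/d)^\ell$ with about $d^\ell$ points. Their sample size is smaller than ours, and they estimate the subspace itself. However, they need the inliers to be perturbed too, and tolerate only inverse-polynomial relative noise. Jia & Vijayaraghavan (2026) give a noise-tolerant test for a planted subspace against a rotationally invariant null distribution.

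List-decodable subspace recovery (Raghavendra & Yau, 2020; Bakshi & Kothari, 2021; Ivkov & Kothari, 2022) allows a majority of adversarial outliers. These algorithms recover the subspace, which is more than Theorem 1.5 does. They rely on sum-of-squares certificates for the inlier distribution, whereas spreadness need not be certifiable.

Several ingredients of our proofs have precedents.

- Balancing leverage scores is a regularized form of the scaling of Tyler (1987) and Forster (2002). Hardt & Moitra (2013) connected this scaling to subspace recovery; see also Diakonikolas et al. (2021).
- Adjusting row weights one at a time is due to Cohen et al. (2015). Ridge leverage scores were used for low-rank approximation by Cohen et al. (2017).
- Raising the density of a hidden set by guessing one of its members is the "hair step" of Bhaskara et al. (2010) and Chlamtáč et al. (2017).
- Reweighting by squared linear forms appears in Barak et al. (2017).

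The new step is Lemma 3.2. Whenever some $r$-dimensional subspace beats a balanced PCA on a set of rows, even by a factor $1+\varepsilon$, the density of that set can be increased. The increment does not depend on the dimension, the noise level or the condition number.

## 2. Preliminaries

For a symmetric matrix $\mathbf X$, let $\lambda_1(\mathbf X)\ge\lambda_2(\mathbf X)\ge\dots$ be its eigenvalues. We write $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^T\mathbf Y)$, and $\mathbf\Pi_V$ for the orthogonal projection onto $V$. If $0\prec\mathbf X\preceq\mathbf Y$, then $\lambda_i(\mathbf X)\le\lambda_i(\mathbf Y)$ and $\mathbf Y^{-1}\preceq\mathbf X^{-1}$. The least cost of an $r$-dimensional subspace on a set $I$ is $\sum_{i>r}\lambda_i(\sum_{j\in I}\mathbf a_j\mathbf a_j^T)$.

For a distribution $\nu$ on the rows, $\mathbb E_\nu$ denotes expectation and $\mathbb E_B$ denotes expectation conditioned on a set $B$. As in Simonov et al. (2019), our algorithms use real arithmetic with ordinary PCA (eigendecomposition) as a primitive.

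**Probabilistic tools.** These are needed only to verify our assumptions in random models. The first is the VC inequality for a class of VC dimension $O(d^2)$. Its proof by symmetrization uses only independence.

**Proposition 2.1** (see Vershynin, 2018, Section 8.3). *Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ be independent. With probability at least $0.995$, every set $C=\{\mathbf x:\mathbf x^T\mathbf X\mathbf x\le b\}$ contains at most $\sum_j\Pr[\mathbf x_j\in C]+O(d\sqrt m)$ of them.*

**Proposition 2.2.** *Let $y\in(0,1)$ and let $\mathbf x$ be a random vector in $\mathbb R^s$.*

1. (Anderson, 1955; Laurent & Massart, 2000) *If $\mathbf x$ is Gaussian with identity covariance and any mean, then $\Pr[\|\mathbf x\|^2\le(1-y)s]\le e^{-y^2s/4}$.*
2. (Guédon & Milman, 2011) *If $\mathbf x$ is isotropic and log-concave, this probability is at most $O(1)\cdot e^{-\Omega(y^3\sqrt s)}$.*

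## 3. List Approximation for PCA WITH OUTLIERS

In this section we prove Theorem 1.1. Relative to a subspace $V$, say that $U$ *serves* row $j$ if

$$\operatorname{dist}^2(\mathbf a_j,U)\le(1+\varepsilon)\operatorname{dist}^2(\mathbf a_j,V)+\zeta.$$

Zero rows are always served, so we delete them. We also assume $D<d$, since otherwise $\mathbb R^d$ serves every row.

The algorithm maintains a distribution $\nu$ on the rows and computes a weighted PCA for it. Consider a set of rows that the resulting subspace fails to serve. After whitening, its second moment matrix differs noticeably from that of $\nu$. We use this difference to shift mass towards the set without knowing it. Since mass cannot exceed one, the set cannot stay unserved for long.

### 3.1. Balancing the Rows

The procedure $\mathrm{Balance}(\nu)$ works as follows.

1. Set $w_j=1/(2\|\mathbf a_j\|^2)$ for every $j$. Call row $j$ *saturated* if $w_j\ge W:=256D/(\varepsilon\zeta)$. For the current weights, let
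$$\mathbf\Sigma=\mathbb E_\nu[w_j\mathbf a_j\mathbf a_j^T],\qquad\tau_j=w_j\mathbf a_j^T(\mathbf I+\mathbf\Sigma)^{-1}\mathbf a_j,\qquad\bar\tau=\mathbb E_\nu\tau_j=\sum_i\frac{\lambda_i(\mathbf\Sigma)}{1+\lambda_i(\mathbf\Sigma)}.$$

2. Go to step 3 if (a) $\lambda_D(\mathbf\Sigma)\ge1$, or (b) $\bar\tau\ge8D/\varepsilon$, or (c) the saturated rows have mass at least $1/2$. Otherwise, double the weight of the first unsaturated row with $\tau_j\le2\bar\tau$, and repeat this step.

3. Output the span $U$ of the top $D$ eigenvectors of $\mathbf\Sigma$.

For the final weights, put $\mu=\max(1,\lambda_D(\mathbf\Sigma))$. Let $\mathbf G$ be obtained from $\mathbf\Sigma$ by replacing each eigenvalue $x$ with $\max(x,\mu)^{-1/2}$. Define

$$\mathbf u_j=\sqrt{w_j}\,\mathbf G\mathbf a_j,\qquad\mathbf z_j=\mathbf\Pi_{U^\perp}\mathbf u_j,\qquad\phi_j=\|\mathbf u_j\|^2-\frac{\|\mathbf z_j\|^2}{1+\varepsilon},$$

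$$\mathbf M=\mathbb E_\nu[\mathbf u_j\mathbf u_j^T],\qquad T=\operatorname{tr}\mathbf M,\qquad\bar\phi=\mathbb E_\nu\phi_j.$$

**Running time.** By Markov's inequality, the rows with $\tau_j\le2\bar\tau$ have mass at least $1/2$. So when (c) fails, step 2 has a row to double. Weights start at $1/2$ or more, hence there are $O(n\log W)$ doublings.

**Lemma 3.1.** *The following hold.*

1. *$\mathbf M\preceq\mathbf I$, $T\le32D/\varepsilon$, and $\|\mathbf u_j\|^2\le16T$ for every $j$.*
2. *Every saturated row has $\operatorname{dist}^2(\mathbf a_j,U)\le\zeta$.*
3. *If (a) or (b) holds, then $T\ge D$ and $\bar\phi\ge r+\varepsilon T/4$.*
4. *If $U$ does not serve row $j$ relative to $V$, then $\|\mathbf\Pi_{\mathbf GV}\mathbf u_j\|^2\ge\phi_j$.*

*Proof.* We first show that $\tau_j\le4\bar\tau$ for all $j$ at all times. Initially $\operatorname{tr}\mathbf\Sigma=1/2$, so every $\tau_j$ lies in $[1/3,1/2]$. Doubling $w_j$ can only increase $\mathbf\Sigma$. Therefore $\bar\tau$ does not decrease, the other scores do not increase, and $\tau_j$ at most doubles. This preserves the invariant.

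A doubling turns $\mathbf\Sigma$ into a matrix that is at most $2\mathbf\Sigma$. Hence at the end $1\le\mu\le2$ and $\bar\tau\le16D/\varepsilon$. For $x\ge0$ we have $(1+x)/2\le\max(x,\mu)\le2(1+x)$, and so

$$\tau_j/2\le\|\mathbf u_j\|^2\le2\tau_j,\qquad\bar\tau/2\le T\le2\bar\tau.$$

Thus $\|\mathbf u_j\|^2\le8\bar\tau\le16T$ and $T\le32D/\varepsilon$. The eigenvalues of $\mathbf M=\mathbf G\mathbf\Sigma\mathbf G$ are $\min(1,\lambda_i(\mathbf\Sigma)/\mu)$. This proves item 1.

The matrix $\mathbf G$ preserves $U$ and acts as $\mu^{-1/2}$ on $U^\perp$. Consequently,

$$\|\mathbf z_j\|^2=\frac{w_j}\mu\operatorname{dist}^2(\mathbf a_j,U).\tag{3}$$

For a saturated row this gives $\operatorname{dist}^2(\mathbf a_j,U)\le16\bar\tau/W\le\zeta$, which is item 2.

If (a) holds, then $\mathbf M$ is the identity on $U$. So $T\ge D$ and $\mathbb E_\nu\|\mathbf z_j\|^2=T-D$, whence

$$\bar\phi=\frac{D+\varepsilon T}{1+\varepsilon}\ge r+\frac{\varepsilon T}2.$$

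If (b) holds, then $T\ge4D/\varepsilon$. Since $\|\mathbf z_j\|\le\|\mathbf u_j\|$, we get $\bar\phi\ge\varepsilon T/2\ge r+\varepsilon T/4$. This proves item 3.

For item 4, use $\|\mathbf G\|_2\le\mu^{-1/2}$ and (3):

$$\operatorname{dist}^2(\mathbf u_j,\mathbf GV)\le\frac{w_j}\mu\operatorname{dist}^2(\mathbf a_j,V)\le\frac{\|\mathbf z_j\|^2}{1+\varepsilon}.$$

Subtracting from $\|\mathbf u_j\|^2$ finishes the proof. □

### 3.2. Increasing the Density

We define two ways to change $\nu$ after running $\mathrm{Balance}(\nu)$.

The *tilt* $\nu^\circ$ is deterministic. If (c) holds, we double the mass of every unsaturated row and normalize. Otherwise we put

$$\nu^\circ_j=\nu_j\Big(1+\frac{\bar\phi-\phi_j}{16T}\Big).$$

Since $0\le\phi_j\le16T$ and $\bar\phi\le T$, in both cases $\nu^\circ$ is a distribution with $\nu^\circ\le2\nu$.

The *pivot* at row $i$ is

$$\nu^{(i)}_j=\nu_j\Big(1+\frac{K(i,j)}{32T}\Big),\qquad K(i,j)=\langle\mathbf u_i\mathbf u_i^T-\mathbf M,\ \mathbf u_j\mathbf u_j^T-\mathbf M\rangle.$$

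For fixed $i$, the mean of $K(i,j)$ under $\nu$ is zero. Expanding the inner product gives

$$K(i,j)=\langle\mathbf u_i,\mathbf u_j\rangle^2-\mathbf u_i^T\mathbf M\mathbf u_i-\mathbf u_j^T\mathbf M\mathbf u_j+\|\mathbf M\|_F^2.$$

By Lemma 3.1(1), this lies in $[-32T,\,256T^2+T]$. Hence $\nu^{(i)}$ is a distribution, and $\nu^{(i)}\le(8T+2)\nu\le(258D/\varepsilon)\nu$.

Put $g=\varepsilon^2D/(2^{12}r)$.

**Lemma 3.2.** *Let $\dim V\le r$, and let $B$ be a set of rows with $p=\nu(B)>0$, none of which is served by $U$. Then at least one of the following holds.*

1. *$\nu^\circ(B)\ge(1+\varepsilon/128)p$.*
2. *For $i$ drawn from $\nu$, we have $\nu^{(i)}(B)\ge(1+g)p$ with probability at least $gp^2$.*

*Proof.* By Lemma 3.1(2), $B$ contains no saturated row. If (c) holds, the normalizing factor of the tilt is at most $3/2$, so $\nu^\circ(B)\ge4p/3$.

Assume that (c) fails. If $\mathbb E_B\phi_j\le\bar\phi-\varepsilon T/8$, the first alternative follows from the definition of $\nu^\circ$. Otherwise, Lemma 3.1(3) gives $\mathbb E_B\phi_j>r+\varepsilon T/8$.

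Let $\mathbf\Pi=\mathbf\Pi_{\mathbf GV}$ and $\mathbf M_B=\mathbb E_B[\mathbf u_j\mathbf u_j^T]$. By Lemma 3.1(4), $\langle\mathbf\Pi,\mathbf M_B\rangle>r+\varepsilon T/8$. On the other hand, $\langle\mathbf\Pi,\mathbf M\rangle\le r$ because $\mathbf M\preceq\mathbf I$. As $\|\mathbf\Pi\|_F^2\le r$, the Cauchy–Schwarz inequality yields

$$\|\mathbf M_B-\mathbf M\|_F^2\ge\frac{\varepsilon^2T^2}{64r}.$$

The left side is the mean of $K(i,j)$ for $i,j$ drawn independently from $\nu$ conditioned on $B$. Using $T\ge D$, we obtain

$$\mathbb E_{i\in B}\,\nu^{(i)}(B)\ge p\Big(1+\frac{\varepsilon^2T}{2^{11}r}\Big)\ge(1+2g)p.$$

Since $\nu^{(i)}(B)\le1$, the event $\nu^{(i)}(B)\ge(1+g)p$ has probability at least $gp$ conditioned on $i\in B$. The condition itself has probability $p$. □

### 3.3. Random-walk Algorithm

Set $\delta_0=\delta/2$, $\theta=\varepsilon^2/2^{14}$, and

$$L_1=\Big\lceil\frac{\ln(1/\delta_0)}{\ln(1+\varepsilon/256)}\Big\rceil,\qquad L_2=\Big\lceil\frac{\ln(1/\delta_0)}{\ln(1+g/2)}\Big\rceil,\qquad q=\theta\delta_0\,4^{-L_1}\Big(\frac{\theta\delta_0^2\varepsilon}{258D}\Big)^{L_2}.$$

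One *walk* proceeds as follows.

1. Let $\nu$ be uniform on the rows.
2. Repeat $L_1+L_2$ times:

   (a) Run $\mathrm{Balance}(\nu)$ and record its subspace.

   (b) With probability $1/2$, replace $\nu$ by $\nu^\circ$. Otherwise draw $i$ from $\nu$ and replace $\nu$ by $\nu^{(i)}$.

The list $\mathcal L$ consists of the subspaces recorded in $\lceil q^{-1}\ln(10/\delta_0)\rceil$ independent walks.

**Running time.** We have $L_1=O(\varepsilon^{-1}\log(1/\delta))$. Concavity gives $\ln(1+x/2^{13})\ge2^{-13}\ln(1+x)$, so $L_2=O(\ell)$. The list size and running time are therefore as stated in Theorem 1.1.

**Correctness of the algorithm.** We first analyze one walk and one subspace $V$.

**Claim 1.** *Let $\dim V\le r$, and let $\pi_j$ be the probability that a walk records a subspace serving row $j$. Then at most $\delta_0n$ rows have $\pi_j<q$.*

*Proof.* Let $B=\{j:\pi_j<q\}$ and suppose that $|B|>\delta_0n$. Note that $B$ does not depend on the random choices. Call a distribution $\nu$ a *hit* if $\mathrm{Balance}(\nu)$ serves a part of $B$ of mass at least $\theta\nu(B)$.

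Suppose $\nu(B)>\delta_0$ and $\nu$ is not a hit. The unserved part of $B$ has mass at least $(1-\theta)\nu(B)$, and we apply Lemma 3.2 to it. Both $\varepsilon/128$ and $g$ are at least $4\theta$, and $(1-\theta)(1+x)\ge1+x/2$ for $x\ge4\theta$. So one of the following holds.

- The tilt multiplies $\nu(B)$ by at least $1+\varepsilon/256$. The walk takes this step with probability $1/2$.
- With probability at least $\frac12g(1-\theta)^2\delta_0^2\ge\theta\delta_0^2$, the walk takes a pivot that multiplies $\nu(B)$ by at least $1+g/2$.

Call such tilts and pivots *good*. If the walk has so far made $a$ good tilts, $b$ good pivots and no other steps, then

$$1\ge\nu(B)>\delta_0(1+\varepsilon/256)^a(1+g/2)^b.$$

Hence $a<L_1$ and $b<L_2$. By backward induction on $a+b$, from such a state the walk reaches a hit by good steps with probability at least $2^{-(L_1-a)}(\theta\delta_0^2)^{L_2-b}$. From the start, this probability is at least $2^{-L_1}(\theta\delta_0^2)^{L_2}$.

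At a hit reached in this way, every row has mass at most $2^{L_1}(258D/\varepsilon)^{L_2}/n$. The served part of $B$ has mass at least $\theta\delta_0$, so it contains at least $\theta\delta_0n\,2^{-L_1}(258D/\varepsilon)^{-L_2}$ rows. Multiplying the two bounds gives $\sum_{j\in B}\pi_j\ge qn$. This contradicts $\sum_{j\in B}\pi_j<q|B|$. □

It remains to handle all $V$ at once. Let $\Delta_j$ be the least squared distance from $\mathbf a_j$ to a subspace recorded in one walk. This random variable takes finitely many values. Let $\xi_j$ be the least number with $\Pr[\Delta_j\le\xi_j]\ge q$. It does not depend on $V$.

The probability that no walk achieves $\Delta_j\le\xi_j$ is at most $\delta_0/10$. By Markov's inequality, with probability at least $0.9$, all but $\delta_0n$ rows are within squared distance $\xi_j$ of a member of $\mathcal L$. Now take any $V$ of dimension at most $r$. By Claim 1, all but $\delta_0n$ rows have $\pi_j\ge q$, and for them $\xi_j\le(1+\varepsilon)\operatorname{dist}^2(\mathbf a_j,V)+\zeta$. So (1) fails for at most $2\delta_0n=\delta n$ rows, and Theorem 1.1 follows.

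## 4. Uniform α-gap PCA WITH OUTLIERS

### 4.1. Approximation Algorithm

Here we prove Theorem 1.2. Each listed subspace is close to few outliers, so the rows close to the list are almost all inliers. A single remaining outlier could still ruin PCA, so we then remove the rows of high leverage.

1. Apply Theorem 1.1 with dimension $D$, accuracy $\alpha/2$, fraction $\delta/2$ and tolerance $\alpha\sigma^2/2$. Let $F$ be the set of rows within squared distance $(1+\alpha)\sigma^2$ of a listed subspace.

2. Put $\beta=16r/(\delta n)$. For each $\lambda=2^i\zeta$ with $0\le i\le\lceil\log_2(n/\zeta)\rceil$:

   (a) Start with $w_j=1$ for $j\in F$. For the current weights, write $\mathbf Y=\lambda\mathbf I+\sum_{j\in F}w_j\mathbf a_j\mathbf a_j^T$ and $\tau_j=w_j\mathbf a_j^T\mathbf Y^{-1}\mathbf a_j$.

   (b) While some $\tau_j>\beta$, halve $w_j$.

   (c) Let $F_\lambda=\{j\in F:w_j=1\}$.

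3. Among the sets with $|F\setminus F_\lambda|\le3\delta n/8$, return the one of least rank-$r$ PCA cost, together with its PCA subspace.

**Running time.** Since $\tau_j\le w_j/\lambda$, each weight is halved $O(\log(2n/\zeta))$ times for each $\lambda$. Together with step 1, this gives the stated bound.

**Correctness of the algorithm.** Assume that step 1 succeeds. Every served inlier belongs to $F$, so $|I\setminus F|\le\delta n/2$. The uniform gap gives $|F\setminus I|\le Qt\le\varepsilon\delta n/(100r)$. Thus every set allowed in step 3 differs from $I$ in at most $\delta n$ rows. The next claim completes the proof.

**Claim 2.** *Let $C=\operatorname{cost}(I,V)$, and let $\lambda$ be the smallest value in step 2 with $\lambda\ge C$. Then $|F\setminus F_\lambda|\le3\delta n/8$, and the rank-$r$ PCA cost of $F_\lambda$ is at most $(1+\varepsilon)C+\zeta$.*

*Proof.* Such a $\lambda$ exists because $C\le n$, and it satisfies $\lambda\le2C+\zeta$. For the final weights, write $\mathbf Y=\lambda\mathbf I+\mathbf\Sigma_I+\mathbf\Sigma_O$, separating inliers from outliers. Put $\mathbf X=\lambda\mathbf I+\mathbf\Sigma_I$. All weights are at most one and all scores are at most $\beta$, so

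$$\sum_{i>r}\lambda_i(\mathbf\Sigma_I)\le C,\qquad\operatorname{tr}(\mathbf Y^{-1}\mathbf\Sigma_O)\le\beta\,|F\setminus I|\le\varepsilon/6.$$

It follows that

$$\sum_{j\in F}\tau_j\le\operatorname{tr}(\mathbf X^{-1}\mathbf\Sigma_I)+\varepsilon/6\le r+C/\lambda+\varepsilon/6\le3r.$$

Just after its last halving, a row has score more than $\beta/2$. Halving other rows does not lower this score. Hence $|F\setminus F_\lambda|\le6r/\beta=3\delta n/8$.

For the cost, let $x_i=\lambda_i(\mathbf X)$ and $y_i=\lambda_i(\mathbf Y)\ge x_i$. Then

$$\prod_i\frac{x_i}{y_i}=\det(\mathbf I-\mathbf Y^{-1/2}\mathbf\Sigma_O\mathbf Y^{-1/2})\ge1-\varepsilon/6.$$

Therefore $\sum_i(y_i/x_i-1)\le\prod_i(y_i/x_i)-1\le\varepsilon/3$. For $i>r$ we have $x_i\le C+\lambda\le3C+\zeta$, and so

$$\sum_{i>r}\lambda_i(\mathbf\Sigma_I+\mathbf\Sigma_O)\le C+\sum_{i>r}(y_i-x_i)\le C+\frac\varepsilon3(3C+\zeta).$$

The claim follows because $\sum_{j\in F_\lambda}\mathbf a_j\mathbf a_j^T\preceq\mathbf\Sigma_I+\mathbf\Sigma_O$. □

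### 4.2. Exact Algorithm

To prove Theorem 1.3, run the preceding algorithm with $\varepsilon=\delta=\alpha^2/(800\kappa)$ and $\zeta=\delta\sigma^2$, obtaining $(I',V')$. Discard the $k$ rows of $\mathbf A$ farthest from $V'$, and apply PCA to the rest.

**Correctness of the algorithm.** Let $\mathbf\Sigma=\sum_{j\in I}\mathbf a_j\mathbf a_j^T$, $C=\operatorname{cost}(I,V)\le n\sigma^2$, and $\omega=\|\mathbf\Pi_V-\mathbf\Pi_{V'}\|_2$. By optimality, $V$ is the top $r$-dimensional eigenspace of $\mathbf\Sigma$. Expanding in an eigenbasis,

$$\operatorname{cost}(I,V')-C=\langle\mathbf\Sigma,\mathbf\Pi_V-\mathbf\Pi_{V'}\rangle\ge\frac n\kappa\big(r-\langle\mathbf\Pi_V,\mathbf\Pi_{V'}\rangle\big)\ge\frac n\kappa\,\omega^2.$$

The last step holds because the expression in parentheses is the sum of the squared sines of the principal angles, and $\omega$ is the largest sine.

The distances of any row to $V$ and to $V'$ differ by at most $\omega$. Splitting $I$ into $I\cap I'$ and $I\setminus I'$ gives

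$$\operatorname{cost}(I,V')-C\le\delta C+\zeta+\delta n(\sigma+\omega)^2\le4\delta n\sigma^2+2\delta n\omega^2.$$

Since $2\delta\le1/(2\kappa)$, we conclude that $\omega^2\le8\kappa\delta\sigma^2=(\alpha\sigma/10)^2$. Every inlier is thus within $(1+\alpha/10)\sigma$ of $V'$. Every outlier is at distance more than $(\sqrt{1+\alpha}-\alpha/10)\sigma\ge(1+3\alpha/10)\sigma$. So the algorithm discards exactly the outliers.

### 4.3. Perturbed Outliers

*Proof of Corollary 1.4.* Take $D=r+\lceil\alpha(d-r)/8\rceil\ge(1+\alpha\gamma/8)r$. For large $d$ we have $d-D\ge(1-\alpha/4)(d-r)$, and hence

$$\Big(1+\frac{\alpha\gamma}8\Big)\sigma^2\le\frac{1+\alpha/8}{1+\alpha}\,\rho^2(d-r)\le\Big(1-\frac\alpha8\Big)\rho^2(d-D).$$

Fix a $D$-dimensional subspace $U$. By Proposition 2.2(1), applied in $U^\perp$, an outlier is within this squared distance of $U$ with probability $e^{-\Omega(d)}$. Proposition 2.1 now gives a uniform gap with

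$$t\le n\big(e^{-\Omega(d)}+O(d/\sqrt n)\big).$$

Since $Q\le d^{O(1)}$, this is at most $\varepsilon\delta n/(100rQ)$ when $c$ is large enough. □

## 5. Adversarial Outliers and Spread Inliers

Under the hypothesis of Theorem 1.5, some listed subspace will fit the inliers except in $s$ directions. We repair these directions with the following lemma, which pays a constant factor in dimension and returns one subspace.

**Lemma 5.1.** *Fix $\varepsilon,\delta\in(0,1/2]$. Given $s$, one can compute in polynomial time a subspace of dimension $O(s)$ that, relative to every subspace of dimension at most $s$, serves all but $\delta n$ rows.*

*Proof.* For $s=0$, return the zero subspace. Otherwise use Section 3 with rank $s$ and $D=\lceil2^{12}s/(\varepsilon^2\delta)\rceil$, so that $g\ge1/\delta$. Starting from the uniform distribution, apply $\lceil\ln(1/\delta)/\ln(1+\varepsilon/128)\rceil$ tilts. Return the sum of the subspaces computed along the way.

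Let $B$ be the set of rows served by none of these subspaces. If $\nu(B)>\delta$, the second alternative of Lemma 3.2 would give $B$ mass more than one. So if $|B|>\delta n$, every tilt multiplies $\nu(B)$ by at least $1+\varepsilon/128$. Its final mass then exceeds one, a contradiction. □

*Proof of Theorem 1.5.* Let $m=n-k$, $C=\operatorname{cost}(I,V)$, $\delta_1=\varepsilon\delta/4$ and $\zeta_1=\zeta/(4n)$.

1. Compute the list $\mathcal L$ of Theorem 1.1 with $D=\lceil(1+\varepsilon)r\rceil$ and parameters $\varepsilon,\delta_1,\zeta_1$.
2. For each $U\in\mathcal L$, project all rows onto $U^\perp$. Apply Lemma 5.1 to the projections with parameters $\varepsilon,\delta_1,\zeta_1$, obtaining $U'$.
3. Pair each $U+U'$ with its $\lceil(1-\varepsilon)m\rceil$ closest rows, and return the cheapest pair.

By Markov's inequality, at least $\varepsilon m/2\ge2\delta_1n$ inliers have squared distance at most $(1+\varepsilon)C/m$ from $V$. If step 1 succeeds, some $U\in\mathcal L$ serves a set $S$ of at least $\delta_1n/Q$ of them. For $c$ large enough, $|S|\ge n/(2r)^c$.

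Let $N$ be the span of the eigenvectors of (2) with negative eigenvalues, so $\dim N\le s$. The matrix (2) is positive semidefinite on $(U+N)^\perp$. Taking its trace there gives

$$\frac{1-\varepsilon}m\operatorname{cost}(I,U+N)\le\frac{\operatorname{cost}(S,U+N)}{|S|}\le(1+\varepsilon)^2\frac Cm+\zeta_1.$$

By Lemma 5.1, relative to $\mathbf\Pi_{U^\perp}N$, all but $\delta_1n\le\varepsilon m$ rows satisfy

$$\operatorname{dist}^2(\mathbf a_j,U+U')\le(1+\varepsilon)\operatorname{dist}^2(\mathbf a_j,U+N)+\zeta_1.$$

The returned pair therefore costs at most $\frac{(1+\varepsilon)^3}{1-\varepsilon}C+4m\zeta_1\le(1+12\varepsilon)C+\zeta$. □

**Claim 3.** *Fix $\varepsilon\in(0,1/2]$ and $c$. There is $c'$ such that $m\ge d^{c'}$ independent samples from any centered log-concave distribution are $(\varepsilon,s,m/(2r)^c)$-spread with probability at least $0.99$, for $s=\lceil c'\log^2(2r)\rceil$.*

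*Proof.* Invertible linear maps preserve the number of negative eigenvalues of (2). So we may assume that the distribution is isotropic on its span. Log-concavity gives $\mathbb E\|\mathbf x\|^4=O(d^2)$. By Chebyshev's inequality, the empirical second moment matrix is at most $(1+\varepsilon/2)\mathbf I$ with probability at least $0.995$.

Suppose that (2) has more than $s$ negative eigenvalues for a set $S$. Then for some projection $\mathbf\Pi$ of rank $s$, the mean of $\|\mathbf\Pi\mathbf x\|^2$ over $S$ is at most $(1-\varepsilon/2)s$. By Markov's inequality, at least $\varepsilon|S|/4$ samples have $\|\mathbf\Pi\mathbf x\|^2\le(1-\varepsilon/4)s$. Projections preserve isotropy and log-concavity, so Propositions 2.1 and 2.2(2) give

$$\varepsilon|S|/4\le O\big(me^{-\Omega(\varepsilon^3\sqrt s)}+d\sqrt m\big).$$

For large $c'$ this forces $|S|<m/(2r)^c$. □

## 6. Lower Bound on the List Size

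We prove Theorem 1.6 by encoding sets as coordinate subspaces, as Hardt & Moitra (2013) do. The starting point is the following result.

**Proposition 6.1** (Manurangsi, 2018). *Assume the Small Set Expansion Hypothesis. For every $\eta>0$, given a bipartite graph with $N$ vertices on each side, it is NP-hard to distinguish graphs containing a biclique with $(1/2-\eta)N$ vertices on each side from graphs containing none with $\eta N$ vertices on each side.*

Suppose that lists of size $c$ can be computed. Take $\eta=1/(100c)$, assume $N\ge100c$, and identify the right side with $[N]$. For each left vertex $v$, let $X_v\subseteq[N]$ be its set of non-neighbors. Create a group of $N^2$ rows for $v$: for $x=1,\dots,N^2$, the row has entry $x^i$ in each coordinate $i\in X_v$ and zero elsewhere. By Descartes' rule of signs, any $|X_v|$ of these rows span $\mathbb R^{X_v}$. We have $n=N^3$ and $d=N$. Put $r=\lfloor(1/2+\eta)N\rfloor$, so that $D\le(1-\eta)N$.

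The entries are integers with polynomially many bits, and independent integer rows have Gram determinant at least one. After scaling, we can therefore choose $\zeta=2^{-\mathrm{poly}(N)}$ so that the rows within squared distance $\zeta$ of any $D$-dimensional subspace span at most $D$ dimensions.

If the large biclique exists, at least $0.49n$ rows lie in a coordinate subspace of dimension $r$. With probability at least $0.9$, at least $0.24n$ rows are then within squared distance $\zeta$ of the list.

In the other case, a subspace of dimension at most $D$ contains fewer than $\eta N$ of the spaces $\mathbb R^{X_v}$. Indeed, the vertices whose spaces it contains have at least $N-D\ge\eta N$ common neighbors. It contains fewer than $N$ rows from each remaining group. So at most $c(\eta+1/N)n\le0.02n$ rows are within squared distance $\zeta$ of the list. Counting these rows distinguishes the two cases, which proves Theorem 1.6.
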